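# Lagrange multipliers hidden in a self-adaptive hybrid projection method for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection method of Zhou, Tan and Li computes the solution of a split common fixed point problem that is nearest to the initial point. Its projection steps also determine a dual sequence, and we ask whether this sequence finds a Lagrange multiplier. For boundedly linearly regular demicontractive mappings, including all metric projections, we prove that the dual sequence is bounded if and only if a multiplier exists, and that its weak cluster points are multipliers. No constraint qualification is needed. We assume that the step-size factors stay away from zero, that the inertia lies in $[-1,0]$ or obeys a computable safeguard, and that the initial point has different projections onto the two constraint sets. The step size only weakens the cuts, yet the result depends on it: without it, the dual sequence can be unbounded although a multiplier exists. The same can happen with constant inertia $1/2$. For metric projections, under the same condition on the inertia, a variant with slowly vanishing cut depth converges strongly to the multiplier of least norm whenever a multiplier exists.

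**KEYWORDS** demicontractive mapping, hybrid projection method, Lagrange multiplier, self-adaptive step size, split common fixed point problem

**MSC CLASSIFICATION** 47H09; 47J25; 65K15; 90C46

## 1 | INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and write $F(K)$ for the set of fixed points of $K:\mathcal H\to\mathcal H$. The mapping $K$ is demicontractive with coefficient $\eta<1$ if $F(K)\ne\emptyset$ and

$$\langle z-Kz,z-p\rangle\ge\tfrac{1-\eta}{2}\|z-Kz\|^2,\qquad\forall z\in\mathcal H,\ p\in F(K).\tag{1}$$

The set $F(K)$ is then closed and convex. Metric projections satisfy (1) with $\eta=-1$.

Let $K:\mathcal H_1\to\mathcal H_1$ and $S:\mathcal H_2\to\mathcal H_2$ be demicontractive with coefficients $\eta_1$ and $\eta_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split common fixed point problem of Censor and Segal [1] asks for a point of

$$\Omega=F(K)\cap A^{-1}(F(S)).$$

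For metric projections it is the split feasibility problem of Censor and Elfving [2].

The hybrid projection method goes back to Haugazeau [3]. It was developed by Pierra [4], Combettes [5], Bauschke and Combettes [6], and Nakajo and Takahashi [7], and its rate was studied by Pang [8]. Zhou, Tan and Li [9] combined it with inertia and with the search direction of Wang [10]. With $c_i=(1-\eta_i)/2$, their algorithm reads

$$\begin{cases}
w_n=z_n+\vartheta_n(z_n-z_{n-1}),\quad a_n=(I-K)w_n,\quad b_n=(I-S)Aw_n,\\
u_n=w_n-\mu_n(a_n+A^*b_n),\\
C_n=\{u:\|u_n-u\|^2\le\|w_n-u\|^2-\mu_n\theta_n\},\\
Q_n=\{u:\langle z_1-z_n,u-z_n\rangle\le0\},\\
z_{n+1}=P_{C_n\cap Q_n}z_1.
\end{cases}\tag{2}$$

Here $\theta_n=2(c_1-\mu_n)\|a_n\|^2+2c_2\|b_n\|^2-2\mu_n\|A^*b_n\|^2$, and the step size is

$$\mu_n=\sigma_n\min\Big\{c_1,\ \frac{c_2\|b_n\|^2}{\|A^*b_n\|^2}\Big\}\qquad(\mu_n=\sigma_nc_1\text{ if }b_n=0),\tag{3}$$

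with $\sigma_n\in(0,1)$. Their theorem states that $z_n\to\hat z=P_\Omega z_1$ if $\Omega\neq\emptyset$, $\{\vartheta_n\}$ is bounded, and $I-K$ and $I-S$ are demiclosed at $0$.

The limit $\hat z$ solves a convex program with two constraints. A *Lagrange multiplier* for this program is a pair $(x,y)$ such that

$$z_1-\hat z=x+A^*y,\qquad x\in N_{F(K)}(\hat z),\qquad y\in N_{F(S)}(A\hat z),$$

where $N$ denotes the normal cone. It measures the contribution of each constraint and gives the representation $\hat z=P_{F(K)}(z_1-A^*y)$ sought in constrained approximation [11]. Multipliers need not exist, and they may form an unbounded set.

Algorithm (2) adds the two residuals to form one half-space and then merges this half-space with $Q_n$. Keeping the two summands apart gives a decomposition $z_1-z_n=x_n+A^*y_n$, with no further evaluation of $K$, $S$, $A$ or $A^*$. This raises our question: **do the pairs $(x_n,y_n)$ find a multiplier whenever there is one?**

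The answer depends on the step size. We show that $\mu_n$ only moves the boundary of $C_n$ away from the solution set, and that $z_n$ converges without it. Nevertheless, this loss of depth keeps $(x_n,y_n)$ bounded. Theorem 1 proves this for boundedly linearly regular mappings when $\inf\sigma_n>0$, under a condition on the inertia and outside one degenerate case. Examples 1 and 2 show that boundedness can fail without the step size, and with unrestricted bounded inertia. For metric projections, Corollary 2 modifies the method so that it converges strongly to the multiplier of least norm.

Recovering dual information from the weights of cuts is a classical idea; see Kiwiel [12] and Nemirovski, Onn and Rothblum [13]. Boundedness is easy under an interior point condition, and the difficulty here is that no such condition is assumed. The closest idea we know is that of Haeser, Hinder and Ye [14]. They bound the multipliers of interior point methods by requiring infeasibility and complementarity to decrease at the same rate. We prove that algorithm (2) reaches a balance of this kind by itself.

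Dykstra's method [15] and the primal–dual Haugazeau method of Alotaibi, Combettes and Shahzad [16] carry dual variables by design. For the present program they require projections onto $F(K)$ and $F(S)$, which are generally unavailable. We know of no earlier result that bounds the multipliers of a primal hybrid projection method assuming only that a multiplier exists.

## 2 | PRELIMINARIES

Throughout, $\Omega\ne\emptyset$, $\hat z=P_\Omega z_1$ and $d=\|z_1-\hat z\|$. In $\mathcal H_1\times\mathcal H_2$ put

$$Lz=(z,Az),\qquad D=F(K)\times F(S).$$

Then $L^*(x,y)=x+A^*y$, and the set of multipliers is

$$\Lambda=\{v:\ L^*v=z_1-\hat z,\ \ \langle v,\xi-L\hat z\rangle\le0\ \ \forall\xi\in D\}.$$

This set is closed and convex. If it is nonempty, $\hat v$ denotes its element of least norm. We also set $c=\min\{c_1,c_2\}$, $m=c/\|L\|^2$ and $t^+=\max\{t,0\}$.

**Definition 1** (see [17]). A mapping $K$ is *boundedly linearly regular* if, for each bounded set $B$, there is $\kappa>0$ such that $\operatorname{dist}(z,F(K))\le\kappa\|z-Kz\|$ for all $z\in B$.

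Metric projections have this property with $\kappa=1$. It concerns each mapping separately and places no restriction on how the two constraint sets meet. For demicontractive $K$ it implies that $I-K$ is demiclosed at $0$, since the distance to a closed convex set is weakly lower semicontinuous.

**Lemma 1.** *If $v\in\Lambda$, then $d^2-\|w-z_1\|^2\le2\|v\|\operatorname{dist}(Lw,D)$ for every $w\in\mathcal H_1$.*

*Proof.* The left side is at most
$$2\langle z_1-\hat z,w-\hat z\rangle=2\langle v,Lw-L\hat z\rangle\le2\langle v,Lw-P_DLw\rangle.\qquad\square$$

For the residuals in (2), write

$$r_n=(a_n,b_n),\quad g_n=a_n+A^*b_n,\quad h_n=a_n-A^*b_n,\quad\pi_n=c_1\|a_n\|^2+c_2\|b_n\|^2.$$

Since $g_n=L^*r_n$, inequality (1) gives

$$\langle r_n,Lw_n-\xi\rangle\ge\pi_n\ge c\|r_n\|^2\ge m\|g_n\|^2,\qquad\forall\xi\in D.\tag{4}$$

It also gives $\langle A^*b_n,w_n-\hat z\rangle\ge c_2\|b_n\|^2$, so (3) is well defined.

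**Lemma 2.** *Let $\mu_n$ be given by (3) with $\sigma_n\in[0,1]$. Then*

$$\mu_n\ge m\sigma_n,\qquad\pi_n-\tfrac{\mu_n}2\|h_n\|^2\ge\tfrac m2\|g_n\|^2.$$

*If $\sigma_n>0$, the set $C_n$ in (2) equals $\{u:\langle g_n,w_n-u\rangle\ge\pi_n-\frac{\mu_n}2\|h_n\|^2\}$.*

*Proof.* The first inequality follows from $\|L\|^2=1+\|A\|^2$. By (3), $\mu_n(\|a_n\|^2+\|A^*b_n\|^2)\le\sigma_n\pi_n$, so $\theta_n\ge2(1-\sigma_n)\pi_n$. The parallelogram law and (4) yield

$$\pi_n-\tfrac{\mu_n}2\|h_n\|^2=\tfrac12\big(\theta_n+\mu_n\|g_n\|^2\big)\ge(1-\sigma_n)\pi_n+\tfrac{m\sigma_n}2\|g_n\|^2\ge\tfrac m2\|g_n\|^2.$$

For the last claim, expand $\|w_n-\mu_ng_n-u\|^2$ in the definition of $C_n$ and divide by $2\mu_n$. $\square$

Thus, at a given point $w_n$, a smaller step size gives a cut that is at least as deep.

## 3 | MAIN RESULTS

We study a slightly larger family of methods. Choose $z_0,z_1\in\mathcal H_1$, a bounded sequence $\{\vartheta_n\}$, factors $\sigma_n\in[0,1]$, and numbers $\lambda_n\in(0,1]$ with $\sum\lambda_n^2=\infty$. With $w_n$, $Q_n$ and $\mu_n$ as above, set

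$$\begin{cases}
\tau_n=\lambda_n\big(\pi_n-\frac{\mu_n}2\|h_n\|^2\big),\\
C_n=\{u:\langle g_n,w_n-u\rangle\ge\tau_n\},\\
z_{n+1}=P_{C_n\cap Q_n}z_1.
\end{cases}\tag{5}$$

By Lemma 2, algorithm (2) is the case $\lambda_n=1$, $0<\sigma_n<1$. Taking $\lambda_n<1$ amounts to running (2) with the larger coefficients $1-\lambda_n(1-\eta_i)$. The choice $\lambda_n=1$, $\sigma_n=0$ gives the deepest cut of the family, a surrogate half-space of the kind used in [4, 5].

Since $C_n\cap Q_n$ is defined by two affine inequalities, the projection comes with numbers $\alpha_n,\beta_n\ge0$ satisfying

$$\begin{gathered}
z_1-z_{n+1}=\alpha_n(z_1-z_n)+\beta_ng_n,\\
\alpha_n\langle z_1-z_n,z_{n+1}-z_n\rangle=0,\qquad\beta_n\big(\langle g_n,w_n-z_{n+1}\rangle-\tau_n\big)=0.
\end{gathered}\tag{6}$$

If $z_n\in C_n$, then $z_{n+1}=z_n$ and we take $(\alpha_n,\beta_n)=(1,0)$. Otherwise any solution of (6) may be used.

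The *slack* of the $n$th cut is

$$s_n=\pi_n-\tau_n\ge\max\Big\{(1-\lambda_n)\pi_n,\ \tfrac{m\sigma_n}2\|h_n\|^2\Big\}.\tag{7}$$

Define the *dual sequence* $v_n=(x_n,y_n)$ and the accumulated slack $E_n$ by $v_1=0$, $E_1=0$ and

$$v_{n+1}=\alpha_nv_n+\beta_nr_n,\qquad E_{n+1}=\alpha_nE_n+\beta_ns_n.\tag{8}$$

Equivalently, with the weights $\omega_{k,n}=\beta_k\alpha_{k+1}\cdots\alpha_{n-1}$,

$$v_n=\sum_{k<n}\omega_{k,n}r_k,\qquad E_n=\sum_{k<n}\omega_{k,n}s_k.$$

Finally, put

$$\varepsilon_n=d^2-\|z_n-z_1\|^2,\qquad\Delta_n=\varepsilon_n-\varepsilon_{n+1}.$$

The quantities $v_n$, $E_n$ and $\Delta_n$ can be computed during the iteration, whereas $\varepsilon_n$ involves the unknown $d$.

**Lemma 3.** *Suppose that $I-K$ and $I-S$ are demiclosed at $0$. Then (5) is well defined, and the following hold.*

*(i) $\|z_{n+1}-z_n\|^2\le\Delta_n$, $\varepsilon_n\downarrow0$ and $z_n\to\hat z$.*

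*(ii) $L^*v_n=z_1-z_n$, and $\langle v_n,\xi-Lz_n\rangle\le-E_n$ for all $\xi\in D$.*

*(iii) $\|z_n-\hat z\|^2+2E_n\le\varepsilon_n$.*

*(iv) Every weak sequential cluster point of $\{v_n\}$ lies in $\Lambda$. If $\Lambda=\emptyset$, then $\|v_n\|\to\infty$.*

*Proof.* (i) We follow the usual argument [6, 9]. By (4), $\Omega\subset C_n$, and induction gives $\Omega\subset Q_n$. Since $z_n=P_{Q_n}z_1$ and $z_{n+1},\hat z\in Q_n$, we have $\|z_{n+1}-z_n\|^2\le\Delta_n$ and $\|z_n-\hat z\|^2\le\varepsilon_n$. Hence $\{w_n\}$ is bounded, $w_n-z_n\to0$ and $\sum\|w_n-z_{n+1}\|^2<\infty$.

Lemma 2 and $z_{n+1}\in C_n$ give $\frac m2\lambda_n\|g_n\|\le\|w_n-z_{n+1}\|$. As $\sum\lambda_n^2=\infty$, we get $g_n\to0$ along a subsequence. Along it, $c\|r_n\|^2\le\langle g_n,w_n-\hat z\rangle\to0$. By demiclosedness, $\{z_n\}$ has a weak cluster point $p\in\Omega$. Therefore $d\le\|p-z_1\|\le\lim\|z_n-z_1\|$, and $\varepsilon_n\to0$.

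(ii) Both claims hold for $n=1$. The first propagates by (6) and (8). For the second, the last two equalities in (6) give

$$\begin{aligned}
\langle v_{n+1},\xi-Lz_{n+1}\rangle&=\alpha_n\langle v_n,\xi-Lz_n\rangle+\beta_n\big(\langle r_n,\xi-Lw_n\rangle+\tau_n\big)\\
&\le-\alpha_nE_n-\beta_ns_n=-E_{n+1}.
\end{aligned}$$

(iii) Take $\xi=L\hat z$ in (ii) and use $2\langle z_1-z_n,z_n-\hat z\rangle=\varepsilon_n-\|z_n-\hat z\|^2$.

(iv) Pass to the limit in (ii), using the strong convergence $Lz_n\to L\hat z$. If $\Lambda=\emptyset$, it follows that $\{v_n\}$ has no bounded subsequence. $\square$

The main result is the converse of the last assertion.

**Theorem 1.** *Let $K$ and $S$ be boundedly linearly regular demicontractive mappings with $\Omega\neq\emptyset$. Let $\{z_n\}$ and $\{v_n\}$ be generated by (5) and (8), and assume the following conditions.*

*(C1) $\vartheta_n\ge-1$, and $\vartheta_n^+\Delta_{n-1}\le\delta_n\varepsilon_n$ for $n\ge2$, where $\delta_n\to0$.*

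*(C2) $\inf_n\sigma_n>0$.*

*(C3) $P_{F(K)}z_1\ne P_{A^{-1}(F(S))}z_1$.*

*Then $\{v_n\}$ is bounded if and only if $\Lambda\ne\emptyset$. In that case its weak cluster points are multipliers, and there is a constant $M$ such that*

$$2E_n\le\varepsilon_n\le ME_n\qquad\text{for all large }n.\tag{9}$$

**Remark 1.** For bounded $\vartheta_n\ge-1$, condition (C1) holds in each of these cases:

- $\vartheta_n\in[-1,0]$;
- $\varepsilon_n/\varepsilon_{n-1}\to1$;
- positive inertia is truncated so that $\vartheta_n\Delta_{n-1}\le\delta_nE_n$, for a chosen sequence $\delta_n\downarrow0$.

The last rule is a computable safeguard, and it implies (C1) by Lemma 3(iii). If (C3) fails, both projections equal $\hat z$, and $(z_1-\hat z,0)$ is an explicit multiplier.

*Proof of Theorem 1.* By Lemma 3, it suffices to assume $\Lambda\ne\emptyset$ and prove boundedness and the upper bound in (9). If $\varepsilon_n=0$ for some $n$, then $z_k=\hat z$, $v_k=v_n$ and $E_k=0$ for $k\ge n$. We may therefore assume that $\varepsilon_n>0$ for all $n$, so that $d>0$.

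Below, $M$ denotes positive constants independent of the indices, which may change from line to line. Let $\Theta\ge1$ bound $|\vartheta_n|$, and choose $\kappa$ with $\operatorname{dist}(Lw_n,D)\le\kappa\|r_n\|$ for all $n$. For $n\ge2$, put

$$\tilde\varepsilon_n=\varepsilon_n+|\vartheta_n|\Delta_{n-1},\qquad t_n=\frac1{\varepsilon_{n+1}}-\frac1{\tilde\varepsilon_n}\ge0.$$

**Step 1.** We bound the residuals from below. For $n\ge2$,

$$d^2-\|w_n-z_1\|^2=\varepsilon_n-\vartheta_n\Delta_{n-1}-\vartheta_n(1+\vartheta_n)\|z_n-z_{n-1}\|^2.\tag{10}$$

If $\vartheta_n\in[-1,0]$, the right side is at least $\tilde\varepsilon_n$. If $\vartheta_n>0$, it is at least $(1-(2+\Theta)\delta_n)\varepsilon_n$, while $\tilde\varepsilon_n\le(1+\delta_n)\varepsilon_n$. Lemma 1 therefore gives

$$(1-o(1))\,\tilde\varepsilon_n\le2\kappa\|\hat v\|\,\|r_n\|.\tag{11}$$

**Step 2.** Call an index $n$ *tight* if $\tau_n\ge\pi_n/2$, and *loose* otherwise. We show that, for large tight $n$,

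$$\beta_n\|r_n\|\le M\varepsilon_{n+1}t_n,\qquad\beta_n\le Mt_n.\tag{12}$$

By (6),

$$\beta_n\tau_n=\langle z_1-z_{n+1},w_n-z_{n+1}\rangle+\alpha_n\vartheta_n\langle z_n-z_1,z_n-z_{n-1}\rangle.$$

By (10), twice the first inner product equals

$$\Delta_n+\|w_n-z_{n+1}\|^2-\vartheta_n\Delta_{n-1}-\vartheta_n(1+\vartheta_n)\|z_n-z_{n-1}\|^2.$$

By Lemma 3(i), this is at most $M(\Delta_n+|\vartheta_n|\Delta_{n-1})=M(\tilde\varepsilon_n-\varepsilon_{n+1})$. The second inner product equals $\frac12(\Delta_{n-1}+\|z_n-z_{n-1}\|^2)$, so it lies in $[0,\Delta_{n-1}]$.

Moreover, (6) gives $\alpha_n\|z_1-z_n\|\le d+\beta_n\|L\|\|r_n\|$. Hence $\alpha_n\le M(1+\beta_n\|r_n\|)$ for large $n$. For large tight $n$ we conclude that

$$\tfrac c2\beta_n\|r_n\|^2\le M(\tilde\varepsilon_n-\varepsilon_{n+1})+M\beta_n\|r_n\|\,\vartheta_n^+\Delta_{n-1}.$$

By (C1) and (11), $\vartheta_n^+\Delta_{n-1}=o(\|r_n\|)$, so the last term can be absorbed on the left. Thus

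$$\beta_n\|r_n\|^2\le M(\tilde\varepsilon_n-\varepsilon_{n+1})=M\tilde\varepsilon_n\varepsilon_{n+1}t_n.$$

Now (12) follows from (11) and $\varepsilon_{n+1}\le\tilde\varepsilon_n$.

We also need to sum the $t_k$. Since

$$\frac1{\varepsilon_k}-\frac1{\tilde\varepsilon_k}\le\frac{\Theta\Delta_{k-1}}{\varepsilon_k(\varepsilon_k+\Theta\Delta_{k-1})}\le\Theta\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big),$$

telescoping gives

$$\sum_{k=2}^{n-1}t_k\le\frac{1+\Theta}{\varepsilon_n}.\tag{13}$$

**Step 3.** Let $W_n=\sum_{k<n}\omega_{k,n}$. We show that

$$W_nE_n\ge1/M\qquad\text{for large }n.\tag{14}$$

First, $\liminf\|x_n-A^*y_n\|>0$. Otherwise, since $x_n+A^*y_n=z_1-z_n$, both $x_n$ and $A^*y_n$ tend to $(z_1-\hat z)/2$ along a subsequence. Apply Lemma 3(ii) with $\xi=(p,Ap')$, where $p\in F(K)$ and $p'\in A^{-1}(F(S))$. In the limit,

$$\langle z_1-\hat z,p-\hat z\rangle+\langle z_1-\hat z,p'-\hat z\rangle\le0.$$

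Taking $p'=\hat z$ and then $p=\hat z$ shows that both projections in (C3) equal $\hat z$, a contradiction.

Next, $x_n-A^*y_n=\sum_{k<n}\omega_{k,n}h_k$. By the Cauchy–Schwarz inequality, (7) and (C2),

$$\|x_n-A^*y_n\|^2\le W_n\sum_{k<n}\omega_{k,n}\|h_k\|^2\le MW_nE_n.$$

This proves (14). It is the only place where (C2) and (C3) are used.

**Step 4.** We prove (9) and the boundedness of $\{v_n\}$. Fix $n_0\ge2$ so large that (12), (14) and $\varepsilon_n\le M\|r_n\|$ hold from $n_0$ on. In particular, $E_n>0$ for $n\ge n_0$. Since $E_{j+1}\ge\alpha_jE_j$,

$$\alpha_j\cdots\alpha_{n-1}\le E_n/E_j,\qquad n_0\le j\le n.$$

For $n\ge n_0$, divide the indices $k<n$ into three groups.

- For the finitely many $k<n_0$, we have $\omega_{k,n}\le\omega_{k,n_0}E_n/E_{n_0}\le ME_n$.
- For loose $k\ge n_0$, we have $s_k\ge\frac c2\|r_k\|^2$ and $\|r_k\|\ge\varepsilon_n/M$. These indices contribute at most $ME_n/\varepsilon_n^2$ to $W_n$, and at most $ME_n/\varepsilon_n$ to $\sum\omega_{k,n}\|r_k\|$.
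- For tight $k\ge n_0$, we have $\omega_{k,n}\le\beta_kE_n/E_{k+1}$, and (12) applies.

Adding the contributions and using $\varepsilon_n\le d^2$, we obtain

$$W_n\le ME_n\Big(\frac1{\varepsilon_n^2}+\sum_{k=n_0}^{n-1}\frac{t_k}{E_{k+1}}\Big),\tag{15}$$

$$\|v_n\|\le ME_n\Big(\frac1{\varepsilon_n}+\sum_{k=n_0}^{n-1}\frac{\varepsilon_{k+1}}{E_{k+1}}\,t_k\Big).\tag{16}$$

Put $Y_n=\max_{n_0\le j\le n}1/E_j$. From (13), (14) and (15),

$$\frac1{E_n^2}\le M\Big(\frac1{\varepsilon_n^2}+\frac{Y_n}{\varepsilon_n}\Big).$$

The right side is nondecreasing in $n$, so it also bounds $Y_n^2$. Hence $(\varepsilon_nY_n)^2\le M(1+\varepsilon_nY_n)$, and $\varepsilon_nY_n$ is bounded. This proves $\varepsilon_n\le ME_n$ for $n\geq n_0$.

Substituting this bound into (16), and using (13) and Lemma 3(iii), gives $\|v_n\|\le ME_n/\varepsilon_n\le M$. $\square$

For the original algorithm and metric projections, the theorem takes the following form.

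**Corollary 1.** *Let $K=P_C$ and $S=P_Q$, where $C$ and $Q$ are closed and convex, $\Omega\ne\emptyset$ and $P_Cz_1\ne P_{A^{-1}(Q)}z_1$. Run algorithm (2) with $\inf\sigma_n>0$ and bounded inertia satisfying (C1). Then $\|v_n\|\to\infty$ if there is no multiplier, and $\{v_n\}$ is bounded otherwise. If the multiplier is unique, $v_n$ converges weakly to it. If $\Lambda\ne\emptyset$ and both spaces are finite dimensional, then $\operatorname{dist}(v_n,\Lambda)\to0$.*

When all cuts are uniformly shallow, (C2) and (C3) are unnecessary and the bound becomes explicit.

**Theorem 2.** *Let $K$ and $S$ be boundedly linearly regular demicontractive mappings, with $\Omega\neq\emptyset$ and $\Lambda\ne\emptyset$. In algorithm (5), assume (C1), $\lambda_n<1$ for all $n$, and $\bar\lambda=\limsup\lambda_n<1$. If $\operatorname{dist}(Lw_n,D)\le\kappa\|r_n\|$ for all $n$, then*

$$\|\hat v\|\le\liminf_{n\to\infty}\|v_n\|\le\limsup_{n\to\infty}\|v_n\|\le\frac{\kappa}{c(1-\bar\lambda)}\|\hat v\|.$$

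*Proof.* The first inequality follows from Lemma 3(iv). If $d=0$, then $v_n=\hat v=0$, so let $d>0$. By (7), $s_k>0$ whenever $r_k\ne0$. Hence $\varepsilon_n>0$ for all $n$: otherwise $E_n=0$, which forces $v_n=0$ and $z_1=z_n=\hat z$. Also, $\omega_{k,n}s_k\le E_n\to0$ shows that $\omega_{k,n}r_k\to0$ for each fixed $k$.

Fix $\gamma<c(1-\bar\lambda)/(\kappa\|\hat v\|)$ with $\gamma>0$. Inequality (11) did not use (C2) or (C3). Together with (7), it gives $k_0$ such that

$$s_k\ge(1-\lambda_k)c\|r_k\|^2\ge\tfrac\gamma2\varepsilon_k\|r_k\|,\qquad k\ge k_0.$$

Therefore

$$\frac{\varepsilon_n}2\ge E_n\ge\frac{\gamma\varepsilon_n}2\sum_{k=k_0}^{n-1}\omega_{k,n}\|r_k\|.$$

It follows that $\limsup\|v_n\|\le1/\gamma$, which proves the claim. $\square$

**Corollary 2.** *Let $K=P_C$, $S=P_Q$, $\eta_1=\eta_2=-1$ and $\Omega\neq\emptyset$. Run algorithm (5) under (C1), with $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. Then $z_n\to\hat z$. If a multiplier exists, $v_n$ converges strongly to the multiplier of least norm. Otherwise $\|v_n\|\to\infty$.*

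*Proof.* Only the case $\Lambda\ne\emptyset$ goes beyond Lemma 3. Here $c=\kappa=1$, so Theorem 2 gives $\|v_n\|\to\|\hat v\|$. Every weak cluster point lies in $\Lambda$ and has norm at most $\|\hat v\|$, so it equals $\hat v$. Weak convergence and convergence of the norms imply strong convergence. $\square$

One may take $\lambda_n=(n+1)^{-1/2}$. The selected multiplier is the one familiar from the quadratic penalty method. Here it is obtained without solving penalized subproblems and without knowing $\|A\|$.

## 4 | EXAMPLES

The examples below are computed exactly. In the first two, $K=I$, $S=P_Q$, $\eta_1=\eta_2=-1$ and $\lambda_n=1$. In both, $\hat z=0\ne z_1$, so (C3) holds.

**Example 1 (no step size).** Let $\{e_k\}_{k\ge1}$ be the standard basis of $\mathcal H_1=\ell^2$. Put $\mathcal H_2=\mathbb R\times\ell^2$, $Au=(0,u)$, $z_1=\sum_{k\ge1}2^{-k}e_k$ and

$$Q=\big\{(t,u):\ 2t+\langle z_1,u\rangle\le0,\quad t+2^{-k}\langle e_k,u\rangle\le0\ \ \forall k\ge1\big\}.$$

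Then $\Omega$ is the nonpositive cone and $\hat z=0$. The pair $x=0$, $y=(2,z_1)$ is a multiplier.

Take $\vartheta_n=\sigma_n=0$. We claim that

$$z_n=\sum_{k\ge n}2^{-k}e_k,\qquad y_n=(n-1,\ z_1-z_n).$$

This holds for $n=1$. Assume it for $n$, and let $\rho_n=1/(4^n+1)$. The projection of $Az_n$ onto the half-space $t+2^{-n}\langle e_n,u\rangle\le0$ is $(-\rho_n,\ z_n-\rho_n2^{-n}e_n)$. This point lies in $Q$, because $4^{-k}\le\rho_n$ for $k>n$ and $\|z_n\|^2=\frac43\,4^{-n}\le2\rho_n$. It is therefore $P_QAz_n$, and

$$b_n=\rho_n(1,2^{-n}e_n),\qquad\tau_n=\rho_n4^{-n},\qquad C_n=\{u:\langle e_n,u\rangle\le0\}.$$

The point $z_n-2^{-n}e_n$ lies in $C_n\cap Q_n$ and satisfies (6) with $\alpha_n=1$ and $\beta_n=1/\rho_n$. These coefficients are unique, apart from the irrelevant $\alpha_1$. This proves the claim.

Thus $\|v_n\|\to\infty$, although a multiplier exists and every hypothesis of Theorem 1 except (C2) holds.

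**Example 2 (constant inertia).** Take $\vartheta_n=\sigma_n=\frac12$, the values used in the experiments of [9]. Let $\mathcal H_1=\mathcal H_2=\ell^2$ and $q_n=3^{1-n}$. Choose mutually orthogonal vectors $e,f_2,f_3,\dots$ with $\|e\|=1$ and $\|f_n\|^2=q_n$. Set $f_1=p_1=0$ and $p_n=\frac12f_n-\frac14f_{n-1}$ for $n\ge2$. We construct a problem whose iterates are

$$z_0=3e+2f_2,\qquad z_n=q_ne+p_n\quad(n\ge1).$$

For these points, $z_1=e$, $w_1=-f_2$, and $w_n=\frac32p_n-\frac12p_{n-1}$ for $n\ge2$. In particular, $\langle e,w_n\rangle=0$ for all $n$.

For $j\ge2$, let $\ell_j(u)=\langle z_1-z_j,u\rangle$. We have $\|p_2\|^2=q_2/4$, $\|p_j\|^2=7q_j/16$ for $j\ge3$, and $\langle p_j,p_{j+1}\rangle=-q_j/8$ for $j\ge2$. Nonconsecutive $p_j$ are orthogonal. Direct calculation gives the following values.

| | $j=2$ | $j\ge3$ |
|---|---|---|
| $\ell_j(z_j)/q_j$ | $5/12$ | $9/16-q_j$ |
| $\ell_j(z_{j+1})/q_j$ | $25/72$ | $11/24-q_j/3$ |
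| $\ell_j(w_{j-1})/q_j$ | $1/2$ | $9/16$ |
| $\ell_j(w_{j+1})/q_j$ | $5/16$ | $13/32$ |

For all other $n$, $\ell_j(w_n)\le0$. Since $q_j\le1/9$ for $j\ge3$, it follows that

$$\ell_j(z_{j+1})\le\ell_j(z_j),\qquad\ell_j(w_n)\le\tfrac{13}{32}q_j<\ell_j(z_j)<\ell_j(w_{j-1})\quad(n\ne j-1).\tag{17}$$

Also $\|z_1-z_j\|\le1$. For $\zeta_j\in(0,2^{-j}]$, define

$$\nu_j=\frac{\ell_j(w_{j-1})-\ell_j(z_j)}{1-\frac14\zeta_j^2\|z_1-z_j\|^2}>0,\qquad\chi_j=\ell_j(w_{j-1})-\nu_j.$$

As $\zeta_j\to0$, we have $\chi_j\to\ell_j(z_j)$. Fix each $\zeta_j$ so small that $\chi_j\ge\frac{13}{32}q_j$, and set

$$Au=\big(\langle e,u\rangle,\ \zeta_2\ell_2(u),\ \zeta_3\ell_3(u),\dots\big),\qquad Q=\{y:\ y^{(1)}\le0,\ \ y^{(j)}\le\zeta_j\chi_j\ \ \forall j\ge2\}.$$

The operator $A$ is bounded, and $0\in\Omega\subset\{u:\langle e,u\rangle\le0\}$, so $\hat z=0$. The pair $x=0$, $y=(1,0,0,\dots)$ is a multiplier.

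By (17), $Aw_n$ violates only the constraint with index $j=n+1$. Hence

$$\|b_n\|=\zeta_j\nu_j,\qquad g_n=\zeta_j^2\nu_j(z_1-z_j),\qquad\mu_n=\tfrac12.$$

By Lemma 2 and the choice of $\nu_j$, we get $C_n=\{u:\ell_j(u)\le\ell_j(z_j)\}$. The projection of $z_1$ onto this set is $z_{n+1}$, which lies in $Q_n$ by (17). So algorithm (2) generates the prescribed sequence. For $n\ge2$, the vectors $z_1-z_n$ and $z_1-z_{n+1}$ are linearly independent, so $\alpha_n=0$. Consequently

$$\|v_{n+1}\|=1/\zeta_{n+1}\ge2^{n+1}.$$

Every hypothesis of Theorem 1 except (C1) holds. Bounded inertia therefore suffices for the primal sequence but not for the dual one.

**Example 3 (tangent constraints).** In the first numerical example of [9], the constraint sets in $\mathbb R^3$ are

$$F(K)=\{\xi:\xi_2^2+\xi_3^2\le1\},\qquad A^{-1}(F(S))=\{\xi:\xi_2\ge1+\xi_1^2\}.$$

They touch only at $\hat z=(0,1,0)$, where their normals are opposite and parallel to the second coordinate axis. If $z_1$ is off this axis, then $\Lambda=\emptyset$, and $\|v_n\|\to\infty$ by Lemma 3. If $z_1\ne\hat z$ is on the axis, then $\Lambda$ is a half-line and (C3) holds. Under (C1) and (C2), the dual sequence is then bounded even though $\Lambda$ is not.

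## 5 | CONCLUSION

The self-adaptive step size of algorithm (2) is not needed for the convergence of its iterates, but it regularizes their dual variables. For boundedly linearly regular mappings, under (C1)–(C3), the dual sequence is bounded exactly when a Lagrange multiplier exists. In that case the computable number $E_n$ has the same order as the optimality gap $\varepsilon_n$. Boundedness can fail if the step size is removed or if (C1) is dropped. For metric projections, under (C1), slowly vanishing cuts give strong convergence to the multiplier of least norm whenever a multiplier exists.

We have not determined whether (C3) can be removed from Theorem 1, or whether the dual sequence of algorithm (2) must converge weakly when there are several multipliers.
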